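# On Efficiently Learning Dynamic Environments: A Sharp Threshold from One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task, introduced by Goldreich and Ron, of learning an environment that evolves according to a known local rule when only few cells may be inspected at each time step. The environment is a grid of $n^d$ cells, where $d\ge 2$. Its states are fully visible, and it is observed for $t$ steps, where $n\ll t\le \mathrm{poly}(n)$. For large enough $t$, a computationally unbounded learner needs just one query per step.

Assuming one-way functions secure against polynomial-size circuits, we determine what an *efficient* learner that cannot query the past can achieve, in the worst case over rules. With $\alpha n^{d-1}$ queries per step, it can reconstruct almost the entire evolution if $\alpha>1$. If $\alpha<1$, then the best fraction it can guarantee is asymptotically
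$$\max_{2\le k\le d}\ (\alpha/k)^{k/(k-1)} .$$
Thus the learnable fraction jumps from $1/4$ to $1$ when the number of queries per step passes the cross-section of the grid. The lower bound holds on the average over an efficiently samplable distribution of initial configurations. The assumption is necessary for such a bound, even against learners that make one query per step.

**Keywords:** Cellular automata, learning, temporal query complexity, one-way functions, proactive pseudorandomness, isoperimetric inequalities, graph searching.

## 1 Introduction

Consider a deterministic system that obeys a known local rule, and in which any cell may be inspected at any time. An observer that reads all the cells at once can compute the entire future. We ask how many cells it must read *per time step* when it may keep watching for a long time, but has to be computationally efficient.

This setting was introduced by Goldreich and Ron [GR14], who gave two learners that work for every rule on a $d$-dimensional grid of side $n$. The first spreads $O(n^d/\epsilon)$ random queries over the $t$ time steps, where $\epsilon$ is the allowed error. For large $t$ it needs a single query per step, but it runs in exponential time. The second, based on their "saw", runs in polynomial time and makes $O(n^{d-1}/\epsilon)$ queries per step. They posed the study of efficient learning with few queries per step as a research program [GR14, Sec. 7].

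We show that, given one-way functions, the gap between these two learners is inherent. We also locate the transition exactly, and determine how much can be learned below it.

### 1.1 The model

An evolution rule is a function $\Gamma:\Sigma^{3^d}\to\Sigma$, where $\Sigma$ is a finite set of states. An environment $\mathtt{ENV}:[t]\times[n]^d\to\Sigma$ *evolves according to* $\Gamma$ if each value $\mathtt{ENV}_{j+1}(x)=\mathtt{ENV}(j+1,x)$ is obtained by applying $\Gamma$ to the values $\mathtt{ENV}_j(x+v)$, for $v\in\{-1,0,1\}^d$. Cells outside $[n]^d$ hold a fixed blank state. Both $d$ and $\Gamma$ are fixed and known. Throughout, the state is *fully visible*: the query $(j,x)$ is answered by $\mathtt{ENV}_j(x)$.

**Definition 1.1** (learners, following [GR14]): *A* learner *is an oracle machine that, on input $(n,t)$ and oracle access to $\mathtt{ENV}$, outputs a table $F:[t]\times[n]^d\to\Sigma$. Its* agreement *is the fraction of entries on which $F$ equals $\mathtt{ENV}$. The learner is* time-conforming *if the times of its successive queries never decrease. Its* temporal query complexity *is the largest number of queries that it makes to a single $\mathtt{ENV}_j$.*

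The table $F$ need not be a legal evolution; that is, we deal with non-proper learning. Every nonadaptive learner can be made time-conforming by sorting its queries.

A *polynomial-size* learner is a probabilistic $\mathrm{poly}(n)$-time learner that may use advice. Accordingly, *one-way functions* always means functions that are one-way against polynomial-size circuits. An ensemble $(D_n)$ of initial configurations is *samplable* if $D_n$ can be sampled in time $\mathrm{poly}(n)$.

### 1.2 An overview of the results

For $d\ge2$, let
$$\rho_d(\alpha)\stackrel{\rm def}{=}\begin{cases}\max_{2\le k\le d}\,(\alpha/k)^{k/(k-1)}&\text{if }0<\alpha<1,\\ 1&\text{if }\alpha>1.\end{cases}\tag{1}$$
For example, when $\alpha<1$ we have $\rho_2(\alpha)=\alpha^2/4$ and $\rho_3(\alpha)=\max(\alpha^2/4,(\alpha/3)^{3/2})$. In every dimension, $\rho_d(\alpha)$ increases to $1/4$ as $\alpha$ increases to $1$. We start with the easy direction.

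**Theorem 1.2** (what can be learned efficiently): *For every $d\ge2$, positive $\alpha\neq1$ and $\zeta>0$ there is a constant $C$ such that the following holds. Every $d$-dimensional rule has a deterministic and nonadaptive $\mathrm{poly}(n,t)$-time learner of temporal query complexity at most $\alpha n^{d-1}$ that achieves agreement at least $\rho_d(\alpha)-\zeta$ on every evolution, provided that $n\ge C$ and $t\ge Cn$.*

The learner watches the boundary of a region that it already knows, and spends its remaining queries on enlarging that region. This is a familiar strategy in graph searching (cf. Bernshteyn and Lee [BL21, Thm. 3.3]), and the saw of [GR14] rests on the same principle.

This learner keeps no partial information about cells outside its region, although over time it sees far more symbols than are needed to describe the whole environment. Our main result is that, for some rules, no efficient learner does better.

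**Theorem 1.3** (the main result): *For every $d\ge2$ and $c\in\mathbb N$ there is a $d$-dimensional rule $\Gamma_{d,c}$ such that, if one-way functions exist, then the following holds for some samplable ensemble $(D_n)$. Let $\alpha\in(0,1)$ and $\zeta>0$ be constants, and let $n\le t(n)\le\mathrm{poly}(n)$. Then, for $\mathtt{ENV}_1$ drawn from $D_n$, every polynomial-size time-conforming learner of temporal query complexity at most $\alpha n^{d-1}$ has agreement at most*
$$\rho_d(\alpha)+(1-\rho_d(\alpha))\cdot2^{-c}+\zeta,$$
*except with probability negligible in $n$.*

The term involving $2^{-c}$ accounts for blind guessing. Since $c$ is arbitrary, the two theorems match: given one-way functions, and for $n\ll t\le \mathrm{poly}(n)$, the best agreement that efficient time-conforming learners can guarantee for all rules is $\rho_d(\alpha)$. The single rule $\Gamma_{d,1}$ already has a sharp threshold. Its agreement can be made close to $1$ for every $\alpha>1$, and it stays below $5/8$ for every $\alpha<1$.

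We also show that the assumption cannot be weakened. Say that *learning is hard for $q$* if there are a $d$-dimensional rule and a samplable ensemble such that, for $t=n^{d+1}$, every polynomial-size time-conforming learner of temporal query complexity at most $q(n)$ reaches agreement $3/4$ only with negligible probability.

**Theorem 1.4** (the assumption is necessary): *For every $d\ge2$ and $\alpha\in(0,1)$, the following are equivalent.*

1. *One-way functions exist.*
2. *Learning is hard for $q(n)=\alpha n^{d-1}$.*
3. *Learning is hard for $q(n)=1$.*

Hence, if some rule resists one query per step, then some rule resists $0.99\,n^{d-1}$ queries per step.

**The ideas behind Theorem 1.3.** Suppose for a moment that each cell could hold a cryptographic key and, in one step, derive a new key from pseudorandom strings sent by its neighbors. This is the proactive generator of Canetti and Herzberg [CH94] (see also [ChH95]), run on a grid. A key is unknown to the observer if it is not inspected and some neighbor's key was unknown a step earlier. So ignorance spreads as contamination does in a graph searching game, and isoperimetry limits the region that can be kept clear (cf. [BL21, Prop. 3.1]).

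Actual cells hold a constant number of bits. Replacing each ideal cell by a block of actual cells slows the spreading by a factor that is polynomial in the key length, whereas we can afford only a factor of $1+o(1)$. Our environment therefore computes during only a vanishing fraction of the time. During the rest, it moves raw pseudorandom bits at full speed in all $3^d$ directions, over distances that are much larger than the computing time. Each block then extracts a new key from the bits that reach it, and a small fraction of unseen bits suffices for this.

The main difficulty is that one query now intercepts bits traveling in *all* directions, and the observer chooses where and when to intercept them. The core of the proof is an isoperimetric inequality for this process (Lemma 4.3), which shows that these choices give no asymptotic advantage. The function $\rho_d$ enters through the edge-isoperimetric inequality of Bollobás and Leader [BL91].

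**Relation to earlier work.** For fully visible states, Goldreich and Ron proved a hardness result for *testing* [GR14, Thm. 2.2]. It relies on information that disappears early in the evolution, and it does not obstruct non-proper learning. The subsequent works [NR21, MY24] also concern testing. When states are partly *hidden*, hardness of forecasting follows directly from pseudorandom generators (see, e.g., [DBH25, Prop. E.2]).

Security against an adversary that keeps probing a computation was studied by Ostrovsky and Yung [OY91], Ishai, Sahai and Wagner [ISW03], and Dziembowski and Pietrzak [DP08], without the geometric constraint that creates our threshold. Refreshing a generator by extraction followed by expansion appears in [BH05]. Applebaum, Ishai and Kushilevitz [AIK10] studied cryptographic functions computed by a single step of a cellular automaton.

### 1.3 Organization

In Section 2 we prove Theorem 1.2, and derive Theorem 1.4 from Theorem 1.3. The proof of Theorem 1.3 consists of a construction (Section 3), a combinatorial analysis (Section 4), and a cryptographic analysis (Section 5). Section 6 lists open problems. The routine parts of the construction appear in the appendix.

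## 2 Two simple learners

### 2.1 Sweeping the environment

**Proof of Theorem 1.2:** For $k\in[d]$ and $s\le n$, order the box $R=[s]^k\times[n]^{d-k}$ lexicographically, with the first coordinate most significant. Let $R(m)$ consist of the first $m$ cells of $R$. Call a cell of $R(m)$ *exposed* if it has a neighbor in $[n]^d\setminus R(m)$.

The ranks of two neighboring cells of $R$ differ by at most $A=s^{k-1}n^{d-k}+dn^{d-2}$. Also, all cells of $R(m)$ with first coordinate $s$ are among its last $A$ cells. Hence an exposed cell is either among the last $A$ cells of $R(m)$, or has its $i^{\rm th}$ coordinate equal to $s$ for some $i\in\{2,\ldots,k\}$. The number of exposed cells is therefore at most
$$k\cdot s^{k-1}n^{d-k}+dn^{d-2}.\tag{2}$$

Suppose that the learner knows $\mathtt{ENV}_j$ on $R(m)$. It computes $\mathtt{ENV}_{j+1}$ on the unexposed cells of $R(m)$, queries the exposed ones, and uses its remaining queries on the next cells of $R$. It starts with $m=0$, and it outputs arbitrary values for entries that it does not know.

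If $\alpha>1$, take $k=1$ and $s=n$. If $\alpha<1$, take $k$ attaining the maximum in Eq. (1), and take $s=\lfloor\sigma n\rfloor$, where $0<\sigma<(\alpha/k)^{1/(k-1)}$ and $\sigma^k>\rho_d(\alpha)-\zeta/2$. In both cases $\alpha n^{d-1}$ exceeds Eq. (2) by $\Omega(n^{d-1})$. So all of $R$ is known after $O(n)$ steps, and it remains known. The agreement is at least $(s/n)^k-O(n/t)$, and the theorem follows. ■

### 2.2 Sampling the environment

The next learner is the Occam's Razor learner of [GR14, Sec. 2], with exhaustive search replaced by inversion.

**Proposition 2.1** (learning when there are no one-way functions): *Suppose that one-way functions do not exist, and let $t=n^{d+1}$. Then, for every rule, samplable ensemble and constant $\epsilon>0$, there is a nonadaptive polynomial-size learner of temporal query complexity $1$ that, for infinitely many $n$, has agreement at least $1-\epsilon$ with probability at least $2/3$.*

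**Proof:** Select $x_1,\ldots,x_t\in[n]^d$ independently, using $O(\log n)$ coins for each, so that every location has probability at least $1/(2n^d)$. Query $(j,x_j)$ for every $j\in[t]$. A fixed evolution that differs from $\mathtt{ENV}$ on more than an $\epsilon$ fraction of the entries fits all answers with probability at most $e^{-\epsilon t/2}$. There are at most $|\Sigma|^{n^d}$ evolutions. So, with probability $1-o(1)$, every evolution that fits the answers has agreement at least $1-\epsilon$.

Let $f_n$ map the coins used to select $\mathtt{ENV}_1$ and the $x_j$'s to the sequence $(x_j,\mathtt{ENV}_j(x_j))_{j\in[t]}$. This map is computable in polynomial time. Some polynomial-size circuit family inverts it with probability at least $0.9$ for infinitely many $n$, since otherwise padding and Yao's amplification would yield a one-way function [Gol01, Secs. 2.2–2.3]. Any preimage yields an evolution that fits the answers, and the learner outputs that evolution. ■

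**Proof of Theorem 1.4:** Item 1 implies Item 2 by Theorem 1.3 with $c=1$, because $(1+\rho_d(\alpha))/2<5/8$. Item 2 trivially implies Item 3. Item 3 implies Item 1 by Proposition 2.1 with $\epsilon=1/4$. ■

## 3 The hard environment

We first construct a rule $\Gamma^\circ$ on a torus $\mathbb Z_N^d$, and then fold the torus into the grid. Fix $d$ and $c$, and assume that $n$ is sufficiently large. Distances are measured in the max-norm.

### 3.1 Parameters and ingredients

Let $b$ be the largest even integer such that $b^d\le n^{1/12}$, and set
$$B=b^d,\qquad T=B^3,\qquad \ell=B^5,\qquad L=B^6,\qquad \theta=B^{-0.05},\qquad N=2\ell\cdot\lfloor n/\ell\rfloor .$$
Here $T$ is the time spent on computing, $\ell$ is the time spent on moving bits, and $L$ is a scale used only in the analysis. Note that $b$ divides $T$ and $\ell$, that $\ell$ divides $N$, and that
$$TB=o(\ell),\qquad \ell=o(L),\qquad \ell L=o(N),\qquad N=(2-o(1))\,n.\tag{3}$$

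We partition $\mathbb Z_N^d$ into aligned cubes of side $b$, called *blocks*. The set of *displacements* is
$$Z=\{\ell v: v\in\{-1,0,1\}^d\}\ \cup\ \{be_1,\ldots,be_d\},$$
where $e_i$ is the $i^{\rm th}$ unit vector. Each displacement maps blocks to blocks. Let $K=|Z|=3^d+d$.

The first ingredient is an extractor for bit-fixing sources. Suitable extractors were given by Kamp and Zuckerman [KZ06]. We include a simple variant of their modular-sum construction.

**Lemma 3.1** (extracting a key from few unseen bits): *For every $\kappa\le B^{0.01}$ there is an explicit function $\mathrm{Ext}:\{0,1\}^{KB}\to\{0,1\}^\kappa$ with the following property. If at least $\theta B$ bits of $y$ are uniform and independent, and the other bits are fixed, then $\mathrm{Ext}(y)$ is within statistical distance $2^{1-\kappa}$ of uniform.*

**Proof:** Take a prime $p\in[B^{0.1},2B^{0.1}]$, and let $w=\sum_{h=1}^{KB}y_h\cdot(1,h,\ldots,h^{\kappa-1})\in\mathbb F_p^\kappa$. Read $w$ as an integer written in base $p$, and let $\mathrm{Ext}(y)$ be its residue modulo $2^\kappa$.

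For a nonzero $u\in\mathbb F_p^\kappa$, the polynomial $P_u(h)=\sum_{i=0}^{\kappa-1} u_ih^i$ vanishes modulo $p$ on at most $\kappa\lceil KB/p\rceil=O(B^{0.91})$ indices $h$. So it is nonzero on at least $B^{0.95}/2$ indices of uniform bits. Each of these contributes a factor of at most $\cos(\pi/p)\le e^{-1/p^2}$ to $|\mathrm E[e^{2\pi \mathrm i\langle u,w\rangle/p}]|$. Thus all nontrivial Fourier coefficients of $w$ have absolute value at most $e^{-B^{0.75}/8}$.

It follows that $w$ is within distance $p^{\kappa/2}e^{-B^{0.75}/8}\le2^{-\kappa}$ of uniform. The final reduction adds at most $2^\kappa/p^\kappa\le2^{-\kappa}$. ■

The second ingredient is a pseudorandom generator. If one-way functions exist, then there is a pseudorandom function family $\{f_s:\{0,1\}^\kappa\to\{0,1\}\}_{s\in\{0,1\}^\kappa}$ [HILL99, GGM86]. Set $\kappa=\lfloor B^\gamma\rfloor$, where the constant $\gamma\in(0,0.01]$ is small enough that a fixed universal Turing machine evaluates $f_s$ within $\sqrt B$ steps. Let
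$$G(s)=\big(f_s(1),f_s(2),\ldots,f_s((K+c)B)\big).$$
Since $\kappa=n^{\Omega(1)}$, circuits of size $\mathrm{poly}(n)$ distinguish $G(s)$, for uniform $s$, from a uniform string only with advantage negligible in $n$.

### 3.2 The evolution

Each cell holds one bit on each of $K$ *tracks*, which are indexed by $Z$. It also holds a *display*, which is either blank or a $c$-bit string, and some control information. Time is divided into *rounds* of $T+\ell$ steps, and each round has two phases.

1. **The computation phase** ($T$ steps). When this phase starts, all displays are blank. The $KB$ track bits of a block form its *input*, denoted $y$. Working in isolation, the block computes its *output* $G(\mathrm{Ext}(y))$. It writes the output over its $KB$ track bits and its $B$ displays, and erases all intermediate results.

2. **The transport phase** ($\ell$ steps). Track $\ell v$ moves by $v$ in every step. Track $be_i$ moves by $e_i$ in each of the first $b$ steps, and then rests. So the bit written at location $x$ on track $z$ is at location $x+z$ when the next round starts. The displays stay in place throughout the phase, and are erased when it ends.

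In the initial configuration the track bits are uniform and independent, and everything else is an efficiently computable function of $n$. The appendix implements this process by a rule $\Gamma^\circ$ that depends only on $d$ and $c$. The implementation has the following two properties.

- **(P1)** During a computation phase, the state of a cell can be efficiently computed from $n$, the time, the location, and the input of its block in that round.
- **(P2)** During a transport phase, the state of a cell consists of its $K$ current track bits, its display, and a part that can be efficiently computed from $n$, the time and the location.

In Sections 4 and 5 we prove the following.

**Theorem 3.2** (Theorem 1.3, on the torus): *Suppose that one-way functions exist. Let $\alpha\in(0,1)$ and $\zeta>0$ be constants, let $\rho=\rho_d(\alpha)$, and let $n\le t\le\mathrm{poly}(n)$. On the foregoing random environment, every polynomial-size time-conforming learner of temporal query complexity at most $2\alpha N^{d-1}$ has agreement at most $\rho+(1-\rho)2^{-c}+\zeta$, except with negligible probability.*

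### 3.3 Folding the torus

**Proof of Theorem 1.3, given Theorem 3.2:** Map $y\in\{0,\ldots,N-1\}$ to $1+\min(y,N-1-y)$, and apply this map in each coordinate. We obtain a $2^d$-to-$1$ map from $\mathbb Z_N^d$ onto $[N/2]^d\subseteq[n]^d$ that sends neighboring cells to equal or neighboring cells.

Each cell of $[N/2]^d$ holds the states of its $2^d$ preimages, along with marks that indicate which faces of $[N/2]^d$ it lies on. The other cells of $[n]^d$ hold an inert state. A step of $\Gamma^\circ$ is then performed by one step of a local rule on $[n]^d$. This rule is $\Gamma_{d,c}$, and $D_n$ is the distribution of the folded initial configuration.

A query to the grid can be answered by at most $2^d$ queries to the torus, all at the same time. For any constant $\alpha'\in(\alpha,1)$ and large $n$, we have $2^d\alpha n^{d-1}\le2\alpha'N^{d-1}$. Unfolding the learner's table decreases its agreement by at most $o(1)$, since a correct entry in $[N/2]^d$ yields $2^d$ correct entries on the torus. Now apply Theorem 3.2 with $\alpha'$ and $\zeta/2$. The claim follows for $\alpha'$ close enough to $\alpha$, because $\rho_d$ is continuous on $(0,1)$. ■

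## 4 Most blocks remain secure

The following notions depend only on the times and locations of the queries, and not on the answers.

**Definition 4.1** (hidden bits and secure blocks): *All input bits of the first round are* hidden. *For $r=1,2,\ldots$, we define:*

- *A block is* supplied *in round $r$ if at least $\theta B$ of its input bits are hidden.*
- *A block is* secure *in round $r$ if it is supplied and none of its cells is queried during the computation phase of round $r$.*
- *A track bit written in round $r$, which is an input bit of round $r+1$, is* hidden *if it was written by a secure block and no query of the transport phase hits the cell that holds it at that time.*

We shall show that, however the queries are placed, the fraction of insecure blocks never significantly exceeds $\rho_d(\alpha)$. No computational assumption is used in this section.

### 4.1 Isoperimetry

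For $a\in[0,1]$, let
$$I(a)\stackrel{\rm def}{=}\min\Big(1,\ \min_{2\le k\le d}k\cdot\min(a,1-a)^{1-1/k}\Big).$$
The function $I$ is continuous, symmetric about $1/2$, and nondecreasing on $[0,1/2]$. For $\alpha\in(0,1)$ and $a\le1/2$,
$$I(a)>\alpha\quad\text{if and only if}\quad a>\rho_d(\alpha).\tag{4}$$

We use the following theorem of Bollobás and Leader [BL91]: *For $g\ge3$, consider the graph on $\mathbb Z_g^d$ whose edges join $x$ to $x\pm e_i$. Then at least $2g^{d-1}I(a)$ edges leave any set of density $a$.* We need a version for vertex boundaries. For $S\subseteq\mathbb Z_g^d$, let $S^+=S+\{-1,0,1\}^d$.

**Lemma 4.2** (growth under one dilation): *If $S\subseteq\mathbb Z_g^d$ has density $a$, then $|S^+|-|S|\ge2g^{d-1}\cdot(I(a)-o(1))$, where the $o(1)$ term tends to zero as $g\to\infty$, uniformly in $S$.*

**Proof:** Since $I\le1$, we may assume that $|S^+|-|S|\le2g^{d-1}$. In the continuous torus $(\mathbb R/g\mathbb Z)^d$, let $X_s=S+[-s,1+s]^d$, and let $V(s)$ be its volume. Then $V$ is continuous and nondecreasing, with $V(0)=|S|$ and $V(1)=|S^+|$. In particular, $V(s)/g^d\in[a,a+2/g]$ for all $s\in[0,1]$.

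The hyperplanes $x_i\in\mathbb Z\pm s$ cut the torus into boxes. On each of the intervals $(0,1/2)$ and $(1/2,1)$, the sides of these boxes are linear in $s$, and the collection of boxes that make up $X_s$ does not change. So $V$ is a polynomial on each interval. Its derivative is the surface area of $X_s$, because every face moves outward at unit speed.

If $s$ is rational with denominator $M$, then $X_s$ is a union of grid cubes of side $1/M$. Its surface area is $M^{-(d-1)}$ times the number of edges that leave the corresponding subset of $\mathbb Z_{gM}^d$. The theorem of Bollobás and Leader thus gives $V'(s)\ge2g^{d-1}I(V(s)/g^d)$. By continuity, this holds throughout both intervals. Integrating, and using the uniform continuity of $I$, the lemma follows. ■

### 4.2 A single round

Suppose that all queries of a transport phase were made at its very end. Then the bits of the secure region would first spread to distance $\ell$, and each query would uncover one cell of the enlarged region. The next lemma gives the bound suggested by this picture, for queries made at arbitrary times.

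**Lemma 4.3** (an isoperimetric inequality for the transport phase): *Let $U$ be the union of the blocks that are secure in some round, and let $a=|U|/N^d$. Suppose that at most $2\alpha\ell N^{d-1}$ queries are made in the transport phase of that round, where $\alpha\le1$. Let $W$ be the union of the blocks that are supplied in the next round. Then*
$$|W|\ \ge\ |U|+2\ell N^{d-1}\cdot\big(I(a)-\alpha-o(1)\big),$$
*where the $o(1)$ term tends to zero as $n\to\infty$, uniformly in $U$ and in the queries.*

**Proof:** Let $Q$ be the set of these queries. For a set of locations $X$, let $Q(X)$ be the set of queries in $Q$ whose location is in $X$. For $z\in Z$, let $M_z=(U+z)\setminus W$, and note that $M_z$ is a union of blocks. Finally, let $C=\{0,\ldots,L-1\}^d$ and $\widehat C=\{-2\ell,\ldots,L-1+2\ell\}^d$.

**Claim 4.3.1** (a loss requires nearby queries): *For every $z\in Z$ and $x\in\mathbb Z_N^d$,*
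$$|M_z|\le\frac{|Q|}{1-\theta}\qquad\text{and}\qquad|M_z\cap(x+C)|\le\frac{|Q(x+\widehat C)|}{1-\theta}.$$

Proof: Consider a block contained in $M_z$. The $B$ bits that reach it on track $z$ were written by a secure block, yet fewer than $\theta B$ of them are hidden. So at least $(1-\theta)B$ of them were hit by queries. Each query hits exactly one bit of track $z$, which gives the first bound. That bit ends its trip within distance $\ell$ of the query. Hence, the queries charged to blocks that meet $x+C$ lie within distance $\ell+b\le2\ell$ of $x+C$, which gives the second bound. ■

We distinguish two cases. If $U$ is fragmented, then the short displacements suffice. Otherwise, we use the long ones.

**Case 1:** *For some $i\in[d]$, it holds that $|(U+be_i)\setminus U|>10\ell N^{d-1}$.* Both $0$ and $be_i$ are in $Z$. Using Claim 4.3.1 and $\theta\le1/2$, we get
$$|W|\ \ge\ |U\cup(U+be_i)|-|M_0|-|M_{be_i}|\ \ge\ |U|+10\ell N^{d-1}-8\ell N^{d-1}.$$
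This suffices, since $I(a)\le1$.

**Case 2:** *For every $i\in[d]$, it holds that $|(U+be_i)\setminus U|\le10\ell N^{d-1}$.* Translates have equal size, so $|U\triangle(U+be_i)|\le20\ell N^{d-1}$. If $x$ and $x-e_i$ lie in different blocks, then $x-e_i$ and $x-be_i$ lie in the same block. Since $U$ is a union of blocks, it follows that $|U\triangle(U+e_i)|\le20\ell N^{d-1}$ as well.

Define the local densities
$$\phi(x)=\frac{|U\cap(x+C)|}{L^d}\qquad\text{and}\qquad\psi(x)=\frac{|W\cap(x+C)|}{L^d},$$
so that $\sum_x\phi(x)=|U|$ and $\sum_x\psi(x)=|W|$. Let $\delta=20d\ell L/N$ and $\tau=d\ell/L$. Both are $o(1)$ by Eq. (3). Every $w\in C$ is a sum of at most $dL$ unit vectors, and so
$$\sum_x|\phi(x)-\mathbf 1_U(x)|\ \le\ \max_{w\in C}|U\triangle(U-w)|\ \le\ \delta N^d.\tag{5}$$
Moving $x$ by a unit vector changes $\phi(x)$ by at most $1/L$. Therefore
$$|\phi(x)-\phi(x')|\le\tau\quad\text{whenever $x$ and $x'$ are within distance $\ell$.}\tag{6}$$

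Let $\phi^+(x)=\max_{v\in\{-1,0,1\}^d}\phi(x-\ell v)$. We bound $\sum_x\phi^+(x)$ from both sides.

**Claim 4.3.2** (each query is paid for once): $\sum_x\phi^+(x)\le|W|+(1+o(1))\cdot|Q|$.

Proof: For every $z\in Z$ we have $U+z\subseteq W\cup M_z$. By Claim 4.3.1,
$$\phi(x-z)=\frac{|(U+z)\cap(x+C)|}{L^d}\ \le\ \psi(x)+\frac{|Q(x+\widehat C)|}{(1-\theta)L^d}.$$
The right-hand side does not depend on $z$, and so it also bounds $\phi^+(x)$. This is why we lose no factor for the number of directions. Now sum over $x$. Each query is counted $(L+4\ell)^d=(1+o(1))L^d$ times, and $\theta=o(1)$. ■

**Claim 4.3.3** (the local density expands): $\sum_x\phi^+(x)\ge|U|+2\ell N^{d-1}\cdot(I(a)-o(1))$.

Proof: Let $g=N/\ell$. For $u\in\{0,\ldots,\ell-1\}^d$ and $\lambda\in[0,1]$, let
$$S_{u,\lambda}=\{y\in\mathbb Z_g^d:\phi(u+\ell y)>\lambda\}.$$
Then $S^+_{u,\lambda}=\{y:\phi^+(u+\ell y)>\lambda\}$, and hence
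$$\sum_x(\phi^+(x)-\phi(x))=\sum_u\int_0^1\big(|S^+_{u,\lambda}|-|S_{u,\lambda}|\big)\,d\lambda.\tag{7}$$

Fix $u$, and fix $\lambda\in[\sqrt\delta+\tau,\,1-\sqrt\delta-\tau]$. The cubes $u+\ell y+\{0,\ldots,\ell-1\}^d$, for $y\in\mathbb Z_g^d$, tile the torus. Let $Y$ be the union of the cubes with $y\in S_{u,\lambda}$. By Eq. (6), we have $\phi>\sqrt\delta$ on $Y$ and $\phi\le1-\sqrt\delta$ outside $Y$. So $|\phi-\mathbf 1_U|\ge\sqrt\delta$ on $Y\triangle U$, and Eq. (5) gives $|Y\triangle U|\le\sqrt\delta N^d$.

Thus the density of $S_{u,\lambda}$ is within $\sqrt\delta$ of $a$. By Lemma 4.2 and the uniform continuity of $I$, the integrand in Eq. (7) is at least $2g^{d-1}(I(a)-o(1))$. This holds for a set of $\lambda$'s of measure $1-o(1)$, and the integrand is nonnegative for the others. There are $\ell^d$ choices of $u$, and $\ell^dg^{d-1}=\ell N^{d-1}$. ■

Combining Claims 4.3.2 and 4.3.3 with $|Q|\le2\alpha\ell N^{d-1}$, the lemma follows in Case 2 too. ■

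### 4.3 All rounds

**Lemma 4.4** (the insecure region stays small): *Let $\alpha\in(0,1)$ and $\zeta>0$ be constants, and let $n$ be sufficiently large. If at most $2\alpha N^{d-1}$ queries are made at each time, then in every round at least a $1-\rho_d(\alpha)-\zeta$ fraction of the blocks are secure.*

**Proof:** Let $\rho=\rho_d(\alpha)<1/4$. We may assume that $\zeta\le1/4$. Let $a_r$ be the fraction of blocks that are not secure in round $r$.

The queries of a computation phase touch at most $2TN^{d-1}$ blocks. These blocks have total volume at most $2TBN^{d-1}=o(\ell N^{d-1})$. All blocks are supplied in the first round, and so $a_1=o(1)$. By Lemma 4.3 and the symmetry of $I$,
$$a_{r+1}\ \le\ a_r+\frac{2\ell}{N}\cdot\big(\alpha-I(a_r)+o(1)\big),$$
where the $o(1)$ term does not depend on $r$.

We prove by induction that $a_r\le\rho+\zeta$. If $a_r\le\rho+\zeta/2$, then $a_{r+1}\le\rho+\zeta$, because $\ell/N=o(1)$. If $\rho+\zeta/2<a_r\le\rho+\zeta$, then $I(a_r)\ge I(\rho+\zeta/2)$. By Eq. (4), the latter exceeds $\alpha$ by a positive constant, and so $a_{r+1}\le a_r$. ■

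## 5 Secure blocks are unpredictable

It remains to show that the outputs of secure blocks may be treated as random, even though the learner determines adaptively which blocks are secure. This is where the time-conforming requirement is used. The learner must decide whether to inspect the computation of a block before it sees anything that this computation produces.

### 5.1 Proof of Theorem 3.2

Fix a learner, and assume without loss of generality that $\zeta\le 1/4$. Let the environment run for $\lceil t/(T+\ell)\rceil$ full rounds, with no queries after time $t$. List all pairs $(r,\beta)$, where $r$ is a round and $\beta$ is a block, in order of nondecreasing $r$. Let $H=\mathrm{poly}(n)$ be the number of pairs.

For $h\in\{0,\ldots,H\}$, the experiment $\mathcal E_h$ selects the inputs of the first round uniformly, and then handles each round $r$ as follows.

1. The queries of the computation phase are answered from the inputs of the blocks, using (P1).
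2. Once the learner moves past this phase, the blocks that are secure in round $r$ are determined. If $\beta$ is secure and $(r,\beta)$ is among the first $h$ pairs, then the output of $\beta$ is a fresh uniform string. Otherwise, it is $G(\mathrm{Ext}(y))$, where $y$ is the input of $\beta$.
3. The queries of the transport phase are answered from these outputs, using (P2). The transported track bits become the inputs of round $r+1$.

The experiment is well defined because the learner is time-conforming, and it can be carried out by a circuit of size $\mathrm{poly}(n)$. The experiment $\mathcal E_0$ is the real one.

Let $F$ be the learner's output. Define $\mathrm{err}$ as the fraction of pairs $(j,x)\in[t]\times\mathbb Z_N^d$ such that $j$ lies in a transport phase and $F(j,x)$ has the wrong display. Let $\mathcal A$ be the event that
$$\mathrm{err}<(1-\rho)(1-2^{-c})-\zeta .$$
In $\mathcal E_0$ the agreement is at most $1-\mathrm{err}$. So it suffices to show that $\Pr_{\mathcal E_0}[\mathcal A]$ is negligible.

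**Claim 5.1** (neighboring experiments): *There is a negligible function $\mu$ such that $|\Pr_{\mathcal E_{h-1}}[\mathcal A]-\Pr_{\mathcal E_h}[\mathcal A]|\le\mu(n)$ for every $h\in[H]$.*

Proof: Let $(r,\beta)$ be the $h^{\rm th}$ pair. The two experiments differ only in how they produce the output of $\beta$ in round $r$, and only when $\beta$ is secure.

Consider a run up to the end of the computation phase of round $r$ in which $\beta$ is secure. Let $J$ be the set of positions of its hidden input bits, so that $|J|\ge\theta B$. Each of these bits is a coin of the experiment. Indeed, it either belongs to the initial configuration, or was written by a block that is secure in round $r-1$, whose pair precedes $(r,\beta)$.

Suppose that we change these coins arbitrarily, and keep all other coins, including the learner's. Then no answer given so far changes: the bits were not hit during transport, they enter only the input of $\beta$, and $\beta$ was not queried in the current phase. Hence the queries are unchanged, $\beta$ is still secure, and $J$ is the same set.

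The runs in which $\beta$ is secure are thus partitioned into classes. Within each class, the bits in $J$ are uniform, while the learner's view, all earlier displays and all other input bits of round $r$ are fixed. The rest of the experiment, including the event $\mathcal A$, depends on the bits in $J$ only through the output of $\beta$.

By Lemma 3.1, replacing $\mathrm{Ext}(y)$ with an independent uniform seed $s$, whenever $\beta$ is secure in round $r$, changes $\Pr[\mathcal A]$ by at most $2^{1-\kappa}$. It remains to replace $G(s)$ with a uniform string. Consider the circuit that, given a string $w$, runs the experiment with $w$ as the output of $\beta$ in round $r$ if $\beta$ is secure, and accepts if $\mathcal A$ occurs. Its size is bounded by a polynomial in $n$ that does not depend on $h$. The claim follows from the pseudorandomness of $G$. ■

**Claim 5.2** (the last experiment): $\Pr_{\mathcal E_H}[\mathcal A]\le\exp(-\Omega(N^d))$.

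Proof: Call a pair $(r,x)$ *fresh* if round $r$ ends by time $t$, the cell $x$ lies in a block that is secure in round $r$, and $x$ is not queried during the transport phase of round $r$.

In $\mathcal E_H$, the displays of fresh pairs are coins of the experiment. Changing them changes no answer, since a display is never part of an input. Hence, conditioned on the learner's view and on all other coins, these displays are uniform and independent, whereas $F$ and the set of fresh pairs are fixed.

For a fresh pair $(r,x)$, consider the fraction of the $\ell$ times in the transport phase of round $r$ at which $F$ has the wrong display at $x$. These fractions are independent random variables in $[0,1]$, each with expectation at least $1-2^{-c}$.

By Lemma 4.4, applied with $\zeta/2$, every round that ends by time $t$ has at least $(1-\rho-\zeta/2)N^d-2\ell N^{d-1}$ fresh pairs. By Hoeffding's inequality, the average of the foregoing variables is at least $1-2^{-c}-\zeta/4$, except with probability $\exp(-\Omega(N^d))$.

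Since $T=o(\ell)$ and $\ell=o(t)$, the transport phases of these rounds cover a $1-o(1)$ fraction of $[t]$. So, outside the exceptional event,
$$\mathrm{err}\ \ge\ (1-o(1))\cdot(1-\rho-\zeta/2)\cdot(1-2^{-c}-\zeta/4)\ \ge\ (1-\rho)(1-2^{-c})-\zeta .\qquad■$$

By Claims 5.1 and 5.2, we have $\Pr_{\mathcal E_0}[\mathcal A]\le H\cdot\mu(n)+\exp(-\Omega(N^d))$, which is negligible. This completes the proof of Theorem 3.2, and hence of Theorem 1.3. ■

### 5.2 Detour: Universal rules

Our rule was designed for the proof, but the order of magnitude of the lower bound is inherited by every rule that can emulate it. Say that $\Lambda$ *emulates* $\Gamma^\circ$ if there are constants $w$ and $m$, and an injective encoding of the states of $\Gamma^\circ$ by cubic patterns of side $w$, such that $m$ steps of $\Lambda$ transform the encoding of any configuration into a fixed translate of the encoding of its successor. A rule that emulates all rules of its dimension is called *intrinsically universal*. For the intrinsic universality of Conway's Game of Life, see [DR99].

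**Corollary 5.3** (universal rules on the torus): *Let $d\ge2$, and let $\Lambda$ be a $d$-dimensional rule that is intrinsically universal in the foregoing sense. If one-way functions exist, then there are constants $w,m,\eta,\epsilon>0$ and a samplable ensemble of configurations on the tori $\mathbb Z_{wN}^d$ such that the following holds for $n\le t\le \mathrm{poly}(n)$. Every polynomial-size time-conforming learner of $mt$ steps of $\Lambda$ with temporal query complexity at most $\eta N^{d-1}$ reaches agreement $1-\epsilon$ only with negligible probability.*

**Proof:** Encode the environment of Theorem 3.2, with $c=1$. The state of a cell of $\Lambda$ at any of the times $(j-1)m+1,\ldots,jm$ is determined by at most $(2m+1)^d$ cells of $\mathtt{ENV}_j$, at known locations. So, for $\eta=1/(m(2m+1)^d)$, a learner for $\Lambda$ yields a time-conforming learner for $\Gamma^\circ$ that makes at most $N^{d-1}$ queries per step.

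For $\epsilon=1/(4mw^d)$, a table with agreement $1-\epsilon$ is entirely correct on at least $3/4$ of the patterns that encode entries of $\mathtt{ENV}$. Decoding them gives agreement at least $3/4$. By Theorem 3.2 with $\alpha=1/2$, this happens with negligible probability. ■

## 6 Directions for Further Research

Our initial configurations have uniformly distributed track bits, but their control information is arranged in advance. Goldreich and Ron suggested studying initial configurations that are uniform in their entirety.

**Open Problem 6.1** (uniform initial configurations): *Does Theorem 1.3 hold, for some rule, when $D_n$ is the uniform distribution over all configurations?*

The obstacle is that the learner can read $n^d$ cells within $O(n)$ steps. So the environment would have to protect itself while it is still organizing.

Our rule also depends on erasure, since a block destroys its old key when it produces its output.

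**Open Problem 6.2** (reversible rules): *Is there a reversible rule for which efficient learning requires $\Omega(n^{d-1})$ queries per step for every polynomial $t$, under a standard assumption?*

Finally, our analysis leaves three cases open. The first is that of adaptive learners that are not time-conforming: Lemma 4.4 applies to them, but the argument of Section 5 does not. The second is the critical value $\alpha=1$. The third is the exact agreement achievable when $t$ is a fixed multiple of $n$, where the time needed to acquire a region is no longer negligible.

## Appendix: Implementing the Rule

We show that the process of Section 3.2 is the evolution of a finite rule $\Gamma^\circ$. Everything that depends on $n$ or on the one-way function is placed in the initial configuration. On neighborhoods that never arise, the rule is defined arbitrarily.

### A.1 A common clock

We use a minimal-time solution to the firing squad problem [Wak66, Bal67]. This is a one-dimensional rule with the following property. If a segment of $m$ cells with marked ends is started with a "general" at one end and all other cells quiescent, then all cells first enter a firing state simultaneously, exactly $2m-2$ steps later.

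Partition each block into marked segments of $b/2$ cells, parallel to the first axis. Each segment runs the firing squad rule, becomes quiescent after firing, and recreates its general two steps after firing. So it fires exactly once every $b$ steps. We call the interval between two firings a *period*.

Each segment keeps, in its first $O(\log n)$ cells, the numbers $T/b$ and $\ell/b$ and a counter of periods modulo $(T+\ell)/b$. During each period, it updates the counter and determines the *mode* of the next period:

- *compute*, for the first $T/b$ periods of a round;
- *move all tracks*, for the next period;
- *move only the tracks $\ell v$*, for the remaining $\ell/b-1$ periods.

It then sends this mode along the segment. All this takes $\mathrm{poly}(\log n)+b/2<b-2$ steps. Each cell adopts the new mode when it fires.

All segments are initialized identically, at the start of a round. So all cells of the torus are always in the same mode. The clock never reads the tracks or the displays.

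### A.2 The two phases

In the two moving modes, each cell copies the bit of every moving track from the appropriate neighbor. A cell erases its display in the transition in which it passes from a moving mode to the compute mode.

In each block, the initial configuration marks a path that visits all $B$ cells. This path is the tape of a fixed universal Turing machine, which has access to the tracks, the displays, and a constant number of work tracks. A read-only track holds $p$, $\kappa$, and a program for $f$. The machine starts when a computation phase begins, and it never leaves its block.

Computing $\mathrm{Ext}(y)$ takes $O(\kappa B)$ operations on $O(\log B)$-bit numbers, each with $O(1)$ passes over the tape, followed by one base conversion of an $O(\kappa\log B)$-bit number. Writing the output takes $O(B)$ evaluations of $f_s$, each with $O(1)$ passes over the tape. The work space is $o(B)$, and the total time is $o(B^3)=o(T)$.

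The machine then clears its work tracks, returns to the first cell of its tape, and enters a waiting state. It is re-armed when the mode changes, and it remains idle until the next computation phase.

When a computation phase starts, the only contents of a block that depend on the random initial bits are its input bits. Throughout the phase, the block is unaffected by other blocks. This gives (P1). During a transport phase the work tracks are blank, and the clock and the machine are in states that depend only on $n$, the time and the location. This gives (P2).
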